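# Certifiable Information Bottleneck: The Exact Limit of Certified Calibration for Memoryless Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

Information Bottleneck (IB) methods are observed to improve calibration, but it has been unclear whether calibration requires compression, and how much. We answer this for *certified* calibration. A procedure sees $n$ labelled examples and either abstains or releases a possibly randomized classifier. Under every data distribution, it may only rarely release one whose full multiclass calibration error exceeds $\varepsilon$. It must succeed whenever the distribution is within total variation $\eta$ of a known nominal law $P$.

For every $P$, we show that such a procedure is subject to an information budget of about $\log N$, where $N=\min\{n^2,n/\eta\}$. For small $\eta$, we give a test that nearly attains this budget. For blocks of $m$ i.i.d. finite-alphabet pairs, with $\eta\to0$ and $\frac1m\log N\to s>H(Y)$, the least certifiable cross-entropy per symbol converges to
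$$(1-\varepsilon)\inf\{H(Y|Z): I(X;Z)+H(Y|Z)\le s\}+\varepsilon H(Y|X).$$
The infimum is a point of the IB curve. In this setting, therefore, IB is the limit for all procedures, and the sample size and tolerance determine its trade-off parameter.

## 1. Introduction

A representation $Z$ of an input $X$ is useful to the extent that it predicts a label $Y$. Information Bottleneck (Tishby et al., 1999) also asks that $Z$ retain little about $X$. For $(X,Y)\sim P$ and Markov chains $Y\leftrightarrow X\leftrightarrow Z$, the IB curve is
$$D_P(R)=\inf\{H(Y|Z): I(X;Z)\le R\}, \tag{1}$$
and points on it are found by maximizing
$$\mathcal L_{IB}(Z;\beta)=I(Z;Y)-\beta I(X;Z). \tag{2}$$
Variational Information Bottleneck (VIB; Alemi et al., 2017) makes (2) trainable with neural networks.

One reported benefit of compression is better calibration (Alemi et al., 2018). Kudo et al. (2024) made this into a post-processing method. Their Flexible VIB (FVIB) trains one network $h$, adds Gaussian noise of variance $\beta$ to a rescaling of its output, and tunes $\beta$ on a small validation set.

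However, a cheap way to vary $\beta$ does not say why (2) is the right trade-off. A method unrelated to IB might calibrate just as reliably while discarding much less. Nor does it say how much compression a validation set of a given size calls for.

We settle both questions for procedures whose calibration guarantee holds under every distribution. The quantity that must be small is $I(X;Z)+H(Y|Z)$, in a pointwise form. Table 1 shows how large it may be.

**Table 1.** The information budget to first order, for $n$ validation examples and a tolerance $\eta\to0$ on the nominal law.

| Tolerance | Budget for $I(X;Z)+H(Y\vert Z)$ |
|---|---|
| $\eta\le 1/n$, including $\eta=0$ | $2\log n$ |
| $\eta=n^{-a}$, $0<a<1$ | $(1+a)\log n$ |
| $\eta=n^{-o(1)}$ | $\log n$ |

We first prove a finite-sample lower bound for every nominal law and every procedure, including those that choose a stochastic encoder after seeing the data (Theorem 2.1). We then construct a test that, for small $\eta$, certifies any calibrated model within the budget (Theorem 3.1). For memoryless finite-alphabet sources and $\eta\to0$, the two bounds meet on the IB curve (Theorem 3.2). Finally, we compute the critical $\beta$ for FVIB's encoder when its features are Gaussian.

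## 2. Analysis of Certified Calibration

We recall the VIB model, define certification, and then derive the budget. Logarithms are natural, and $h_2$ is the binary entropy.

### 2.1 Variational Information Bottleneck and Calibration

Inputs and representations take values in standard Borel spaces. Labels take values in a set $\mathcal Y$ of size $d$. A *model* $g=(K,q)$ consists of an encoder $K(dz|x)$ and a decoder $q(y|z)$. When $(X,Y)\sim Q$ and $Z\sim K(\cdot|X)$, its loss and calibration error are
$$\ell_Q(g)=\mathbb E_Q[-\log q(Y|Z)],\qquad \mathrm{CE}_Q(g)=\mathbb E_Q\,\mathrm{TV}\big(Q_{Y|Z},\,q(\cdot|Z)\big).$$

Every randomized classifier is a model: let $Z$ be its forecast vector. In that case $\mathrm{CE}$ is the full, or canonical, expected calibration error. For other choices of $Z$, it upper-bounds the canonical error of the forecast $q(\cdot|Z)$. It is also the total-variation form of the gap in VIB's variational bound on $I(Z;Y)$.

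For $u:\mathcal Z\times\mathcal Y\to[0,1]$, write $\bar u(z)=\sum_y q(y|z)u(z,y)$. Then
$$\mathrm{CE}_Q(g)=\sup_u\mathbb E_Q[u(Z,Y)-\bar u(Z)],\qquad |u(z,y)-\bar u(z)|\le 1-q(y|z). \tag{3}$$

### 2.2 Settings for Analysis

Fix an error probability $\delta\in(0,1/3]$. A *certifier* is a measurable, possibly randomized map from a sample $S$ of $n\ge2$ labelled examples to either a model or an abstention. It is *$\varepsilon$-sound* if, for **every** law $Q$,
$$\Pr_{S\sim Q^n}\big[\text{it releases a model } g \text{ with }\mathrm{CE}_Q(g)>\varepsilon\big]\le\delta .$$
A distribution-free calibration method is the special case that never abstains.

The certifier knows a nominal law $P$, which stands for what training has revealed. It must succeed on every $Q$ with $\mathrm{TV}(Q,P)\le\eta$, where $\eta\in[0,1)$. We study two quantities.

- $\varepsilon^*(g)$ is the infimum of $\varepsilon$ such that some $\varepsilon$-sound certifier releases $g$ with probability at least $1-\delta$ under every such $Q$.
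- $L^*(P;n,\eta,\varepsilon)$ is the infimum of $L$ such that some $\varepsilon$-sound certifier releases a model with $\ell_Q\le L$ with probability at least $1-\delta$ under every such $Q$.

Put $N=\min\{n^2,n/\eta\}$, with $n/0=\infty$.

For a model $g$, let $P_Z$ be the law of $Z$ under $P$. Let $\lambda(x,z)\in[0,\infty]$ be a jointly measurable density of $K(\cdot|x)$ with respect to $P_Z$. It equals $\infty$ on a $P_Z$-null set carrying the singular part, so that $\int\lambda(x,z)P_Z(dz)\le1$. For $B\ge1$, define the *overflow event* and the *overflow* by
$$O_B=\{(x,y,z):\lambda(x,z)>B\,q(y|z)\},\qquad \tau_B(g)=\mathbb E_P\big[(1-q(Y|Z))\,\mathbf 1_{O_B}\big]. \tag{4}$$
Thus $O_B$ is the event that $\log\lambda(X,Z)-\log q(Y|Z)$ exceeds $\log B$. With the Bayes decoder, this random variable has mean $I(X;Z)+H(Y|Z)$.

### 2.3 The Information Budget

For $\gamma\in(0,1)$, set
$$B^+=10^6\gamma^{-3}\min\Big\{n^2,\ \frac n\eta\,e^{4\sqrt{\log n}}\Big\}. \tag{5}$$

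**Theorem 2.1.** *Consider the settings of Section 2.2, with any $P$. Let $\mathcal G$ be a set of models. Suppose that an $\varepsilon$-sound certifier releases a member of $\mathcal G$ with probability at least $1-\delta$ under every law $Q\ge(1-\eta)P$. Then some $g\in\mathcal G$ satisfies*
$$\tau_{B^+}(g)\le\varepsilon+\gamma .$$

The proof is in Appendix A.1. Every law $Q\ge(1-\eta)P$ is within total variation $\eta$ of $P$, so the theorem applies to both $\varepsilon^*$ and $L^*$.

The bound holds even if $\eta=0$ and the model is exactly calibrated under $P$. The factor $1-q(Y|Z)$ in (4) exempts predictions that are confident and correct, since their accuracy can be checked directly. Other predictions can exceed the budget only rarely. In terms of the curve (1), this has the following consequence.

**Corollary 2.2.** *For every $P$, if $\varepsilon'=\varepsilon+\gamma\le1/2$, then*
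$$\frac{L^*(P;n,\eta,\varepsilon)}{1-\eta}\ \ge\ D_P\big(\log(B^++d)\big)-\varepsilon'\log d-h_2(\varepsilon').$$

The proof is in Appendix A.2.

## 3. Methods

Attaining the budget takes two steps. We build a test for an arbitrary model, and then apply it to IB encoders.

### 3.1 Certifying a Model within the Budget

The test processes the validation examples as follows.

1. **Clip.** Replace the pair $(Z,Y)$ by one of two special symbols whenever overflow occurs. The clipped channel has density at most $B+2$ with respect to a fixed probability measure.
2. **Discretize.** Draw a random codebook from the nominal output law of this channel, and assign examples to codewords at random according to their likelihood ratios.
3. **Count.** Count the examples in the second half of the sample whose codeword was already used by the first half.

Each example in the second half is counted at most once, which is what makes the test tolerate errors in $P$. The level that it certifies is
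$$\Psi_B(g)=\tau_B(g)+\sup_u\mathbb E_P\big[(u(Z,Y)-\bar u(Z))\,\mathbf 1_{O_B^c}\big]\ \le\ \mathrm{CE}_P(g)+2\tau_B(g), \tag{6}$$
where the inequality follows from (3).

**Theorem 3.1.** *For every $\gamma\in(0,1)$ there is $c=c(\gamma,\delta)>0$ with the following property. If $\eta\le c$ and $1\le B\le cN$, then for every $P$ and every model $g$,*
$$\varepsilon^*(g)\le\Psi_B(g)+\gamma .$$

The proof is in Appendix A.3. Soundness at $Q=P$ also gives $\varepsilon^*(g)\ge \mathrm{CE}_P(g)$. Hence, when $\eta\le c$ and $cN\ge1$,
$$\max\{\mathrm{CE}_P(g),\ \tau_{B^+}(g)-\gamma\}\ \le\ \varepsilon^*(g)\ \le\ \mathrm{CE}_P(g)+2\tau_{cN}(g)+\gamma. \tag{7}$$
No constant here depends on $P$, on the model, or on the number of classes. For fixed $\gamma$ and $\delta$, the budgets $B^+$ and $cN$ differ by a constant factor if $\eta\le1/n$, and by a factor $n^{o(1)}$ in general.

### 3.2 Attaining the IB Curve

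Now let $P$ have finite alphabets, and define
$$V(s)=\inf\{H(Y|Z):\ Y\leftrightarrow X\leftrightarrow Z,\ \ I(X;Z)+H(Y|Z)\le s\},\qquad s\ge H(Y). \tag{8}$$
Time-sharing shows that $V$ is convex, so it is continuous for $s>H(Y)$.

Consider the task in which one example is a block $(X^m,Y^m)$ with nominal law $P^m$, and the label is the whole string $Y^m$. Soundness is still required under all laws on blocks. Models need not have product form.

**Theorem 3.2.** *Let $P$ have finite alphabets, and fix $\varepsilon\in(0,1)$ and $\delta\in(0,1/3]$. Suppose that $\eta_m\to0$ and*
$$\frac1m\log\min\{n_m^2,\ n_m/\eta_m\}\to s\in(H(Y),\infty).$$
*Then*
$$\lim_{m\to\infty}\frac1m L^*(P^m;n_m,\eta_m,\varepsilon)=(1-\varepsilon)V(s)+\varepsilon H(Y|X).$$
*The limit is approached by encoders that see each $x_i$ only through the posterior $P_{Y|X=x_i}$.*

The proof is in Appendix A.4. The limit is reached by using an IB encoder, and leaving a fraction of almost $\varepsilon$ of the predictions uncompressed. No other procedure does better.

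To see the connection with $\beta$, rewrite (2) as
$$H(Y)-\mathcal L_{IB}(Z;\beta)=(1-\beta)H(Y|Z)+\beta\,[I(X;Z)+H(Y|Z)].$$
Every maximizer of (2) with $\beta\in[0,1)$ therefore attains $V$ at its own value of $s$. Conversely, if $-\mu$ is a subgradient of $V$ at $s$, every minimizer in (8) maximizes (2) with
$$\beta=\frac{\mu}{1+\mu}.$$
So the amount of validation data and the tolerance select $\beta$. Neither needs to be known during training, because the encoders for all $s$ are post-processings of one posterior.

## 4. Related Works

### 4.1 The Role of Compression in IB

The IB curve is classically a limit of source coding (Ahlswede & Körner, 1975; Witsenhausen & Wyner, 1975), where the rate constraint is part of the problem. In certification no rate constraint is imposed. It is a consequence of soundness.

In learning theory, Shamir et al. (2010) and Vera et al. (2018) bound generalization error in terms of compression. Hafez-Kolahi et al. (2019) also construct hard distributions of a given entropy. These results do not show that every method must compress on a given distribution.

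Patel et al. (2021) choose calibration bins by maximizing mutual information and use the IB curve as a benchmark for binning. This is the closest earlier link between the curve and calibration that we know. Kudo et al. (2024) and Tavakoli and Bose (2026) separate training from rate control. The sufficiency argument behind the last sentence of Theorem 3.2 is known and appears, for example, in the latter paper.

### 4.2 Distribution-Free Calibration and Testing

Gupta et al. (2020) prove that injective post-processing of binary scores cannot have distribution-free calibration guarantees. Lee and Barber (2021) identify effective support size $n^2$ as the threshold for distribution-free inference on a regression function. Gopalan et al. (2024) use a birthday argument to show that testing canonical calibration needs exponentially many samples in $d$ in the worst case. They, and Bairaktari and Nguyen (2025), obtain efficient algorithms for weaker notions. Our bounds hold at each individual law, cover stochastic and data-dependent models, and give the exact loss in Theorem 3.2.

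The scale $\min\{n^2,n/\eta\}$ is, up to logarithms, the largest alphabet on which tolerant identity testing is possible (Canonne et al., 2022). We show that for calibration the role of the alphabet size is played by $\lambda(X,Z)/q(Y|Z)$, even for continuous encoders.

Our proofs adapt four known ideas:

- resampling from a finite population (Barber, 2020);
- moment matching (Valiant & Valiant, 2011; Wu & Yang, 2019);
- approximation of an output law by a random codebook (Han & Verdú, 1993);
- strong converses by change of measure (Tyagi & Watanabe, 2020).

## 5. Examples

### 5.1 Which $\beta$ Can Be Certified for FVIB's Encoder?

FVIB uses $Z_\beta=\sqrt{1-\beta}\,h(X)+\sqrt\beta\,\zeta$ with $\zeta\sim\mathcal N(0,I_\kappa)$. We consider the idealized case in which its standard normal prior is exact.

**Proposition 5.1.** *Consider a sequence of problems with $\kappa\to\infty$, $h(X)\sim\mathcal N(0,I_\kappa)$ under $P$, $\log d=o(\kappa)$, $\eta\to0$, and $\frac1\kappa\log N\to s\in(0,\infty)$. Fix $\beta\in(0,1)$, and let $g_\beta$ use $Z_\beta$ with its Bayes decoder $q$.*

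- *If $\beta>e^{-2s}$, then $\varepsilon^*(g_\beta)\to0$.*
- *If $\beta<e^{-2s}$, then $\varepsilon^*(g_\beta)\ge\mathbb E_P[1-q(Y|Z_\beta)]-o(1)$.*

The proof is in Appendix A.5. The critical value is $\beta\approx N^{-2/\kappa}$. Below it, nothing asymptotically better can be certified than the trivial bound $\mathrm{CE}\le\mathbb E[1-q(Y|Z)]$ from (3).

### 5.2 What Is the Limit for a Binary Source?

Let $X$ be a uniform bit, and obtain $Y$ by flipping it with probability $p\in(0,1/2)$. For $a\in[0,1/2)$, put $a*p=a(1-p)+p(1-a)$. Wyner and Ziv (1973) show that $H(X|Z)=h_2(a)$ implies $H(Y|Z)\ge h_2(a*p)$, with equality when $Z$ flips $X$ with probability $a$. Since $h_2(a*p)-h_2(a)$ is strictly decreasing in $a$,
$$V\big(\log2-h_2(a)+h_2(a*p)\big)=h_2(a*p).$$
In the setting of Theorem 3.2, the Bayes loss is thus asymptotically certifiable exactly when $s\ge\log2+h_2(p)$.

## 6. Conclusions

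A distribution-free certificate of full calibration imposes an information budget on a classifier. For general distributions and small tolerance, (7) determines the certifiable error up to the stated slack. For memoryless finite-alphabet sources with vanishing tolerance, the budget gives exactly the IB curve and selects a point on it.

The exact formula is asymptotic and uses a sample size exponential in the block length. The test assumes access to the nominal law, and we make no claim about its computational cost. The lower bounds concern full calibration and do not apply to weaker measures such as top-label calibration error.

## A. Proofs

### A.1 Proof of Theorem 2.1

We construct two random laws that $n$ examples can hardly distinguish. The first is close to $P$. The second consists of finitely many atoms and miscalibrates any model with large overflow.

**Lemma A.1.** *For integers $R>k\ge0$ there are probability measures $\nu_0,\nu_1$ on $\{0\}\cup\{1/r:1\le r\le R\}$ with equal moments up to order $k$, such that $\nu_1(t=0)=0$ and $\nu_0(t\ne0)\le8^k/R$. For $k=0$, one has $\nu_0(t\ne0)=0$.*

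*Proof.* Interpolate at $t_0=0$ and $t_j=1/j$, $1\le j\le k$. Every polynomial $f$ of degree at most $k$ satisfies $f(1/R)=\sum_{j=0}^k c_jf(t_j)$, where
$$c_0=\prod_{i=1}^k\Big(1-\frac iR\Big)>0,\qquad c_j=\frac jR\prod_{1\le i\le k,\ i\ne j}\frac{j(1-i/R)}{j-i}\quad(j\ge1).$$
For $k\ge1$,
$$\sum_{j\ge1}|c_j|\le\frac1R\sum_{j=1}^k\frac{k^k}{(j-1)!(k-j)!}=\frac{k^k2^{k-1}}{R\,(k-1)!}\le\frac{k(2e)^k}{2R}\le\frac{8^k}R .$$
Taking $f=1$ shows that $W:=\sum_jc_j^+=1+\sum_jc_j^-\ge1$. Let $\nu_0$ put mass $c_j^+/W$ at $t_j$. Let $\nu_1$ put mass $c_j^-/W$ at $t_j$ and mass $1/W$ at $1/R$. ∎

**Parameters.** If the minimum in (5) is $n^2$, take $k=0$ and $R=1$. Otherwise take $k=\lceil\sqrt{\log n}\,\rceil$ and $R=\lceil12\cdot8^k/\eta\rceil$. In both cases let
$$J=\big\lceil400\gamma^{-2}n^{1+1/(k+1)}\big\rceil,\qquad B=B^+.$$
In the first case, $J\le401\gamma^{-2}n^2$. In the second, $J\le401\gamma^{-2}ne^{\sqrt{\log n}}$ and $R\le104e^{3\sqrt{\log n}}/\eta$. Hence in both cases
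$$\frac{JR}{B}\le\frac\gamma{10},\qquad \frac{2n}J\le\frac\gamma{200},\qquad \frac1{\sqrt J}\le\frac\gamma{20},\qquad \nu_0(t\ne0)\le\frac\eta{12}. \tag{9}$$

**The two random laws.** In experiment $e\in\{0,1\}$, give $J$ slots independent types drawn from $\nu_e$. A slot of type $0$ carries the law $P$. A slot of type $1/r$ carries the empirical law of $r$ fresh independent draws from $P$, which we call its atoms. Let $Q$ be the average of the $J$ slot laws. Generate $S\sim Q^n$ by choosing a uniform slot for each example and drawing from that slot.

Suppose that a slot of type $t=1/r$ is chosen $a\ge1$ times. Partition these draws according to the index of the atom selected. A given partition with $b$ blocks has probability
$$\frac{r(r-1)\cdots(r-b+1)}{r^a}=t^{a-b}\prod_{i=1}^{b-1}(1-it),$$
and its blocks receive independent values with law $P$. At $t=0$, the same formula describes $a$ independent draws from $P$. It is a polynomial of degree $a-1$ in $t$.

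By Lemma A.1 and independence of the slots, the conditional law of $S$ given the slot choices is therefore the same in both experiments, unless some slot is chosen at least $k+2$ times. That event has probability at most $n^{k+2}/J^{k+1}\le1/400$.

In experiment 0, (9) and Markov's inequality give $Q\ge(1-\eta)P$ with probability at least $11/12$. (If $k=0$, then $Q=P$.) In experiment 1, the certifier thus releases a member of $\mathcal G$ with probability at least $2/3-1/12-1/400>1/2$. Soundness gives
$$\Pr\nolimits_1\big[\text{some } g\in\mathcal G\text{ is released and }\mathrm{CE}_Q(g)\le\varepsilon\big]>1/6. \tag{10}$$

**Overflow forces miscalibration.** Work in experiment 1. Condition on all types, the slot choices, the atoms of the visited slots, the sample, and the certifier's randomness. Suppose that a model $g$ is released. It is now fixed.

The atoms $(X_j,Y_j)$, $1\le j\le M$, of the unvisited slots remain independent with law $P$. Here $M\le JR$, and their weights in $Q$ are fixed numbers satisfying $w_j\le1/J$ and $\sum_jw_j\ge1-n/J$. Define
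$$o_j(z)=\mathbf 1\{(X_j,Y_j,z)\in O_B\},\qquad u(z,y)=\max_j\,\mathbf 1\{Y_j=y\}\,o_j(z).$$
Since $u(z,Y_i)\ge o_i(z)$ and $\bar u(z)\le\sum_jq(Y_j|z)o_j(z)$,
$$u(z,Y_i)-\bar u(z)\ge(1-q(Y_i|z))\,o_i(z)-\sum_{j\ne i}q(Y_j|z)\,o_j(z).$$
Integrate against $w_iK(dz|X_i)$ and sum over $i$. The visited slots contribute at least $-n/J$ to (3). Thus $\mathrm{CE}_Q(g)\ge T_1-T_2-n/J$, where
$$T_1=\sum_iw_i\int(1-q(Y_i|z))\,o_i(z)\,K(dz|X_i),$$
$$T_2=\sum_iw_i\sum_{j\ne i}\int q(Y_j|z)\,o_j(z)\,K(dz|X_i).$$

The integrals in $T_1$ are independent, lie in $[0,1]$, and have mean $\tau_B(g)$. Since $\sum_iw_i^2\le1/J$,
$$\mathbb E(\tau_B(g)-T_1)_+\le n/J+J^{-1/2}.$$
In $T_2$, averaging over $X_i$ replaces $K(dz|X_i)$ by $P_Z(dz)$. By (4),
$$\int q(Y_j|z)\,o_j(z)\,P_Z(dz)\le\frac1B\int\lambda(X_j,z)\,P_Z(dz)\le\frac1B .$$
Hence $\mathbb ET_2\le JR/B$. With (9), these bounds give
$$\mathbb E\big(\tau_B(g)-\mathrm{CE}_Q(g)\big)_+\le\frac\gamma{10}+\frac\gamma{200}+\frac\gamma{20}<\frac\gamma6 .$$

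Apply Markov's inequality and remove the conditioning. The probability of releasing a model with $\tau_B(g)>\mathrm{CE}_Q(g)+\gamma$ is less than $1/6$. Together with (10), this shows that some $g\in\mathcal G$ has $\tau_B(g)\le\varepsilon+\gamma$. ∎

### A.2 Proof of Corollary 2.2

Let $L$ be feasible in the definition of $L^*$. If $Q\ge(1-\eta)P$, then $\ell_Q\ge(1-\eta)\ell_P$. Theorem 2.1 therefore provides a model with
$$\ell_P(g)\le\frac{L}{1-\eta},\qquad\tau_{B^+}(g)\le\varepsilon+\gamma. \tag{11}$$

Let $Z'=Z$ if $\lambda(X,Z)\le B^+$. Otherwise let $Z'$ be a marked guess $\hat Y\sim q(\cdot|Z)$. The encoder of $Z'$ is dominated by $B^+P_Z$ plus counting measure on the $d$ guesses. Thus $I(X;Z')\le\log(B^++d)$.

The first branch contributes at most $\ell_P(g)$ to $H(Y|Z')$. The second branch is contained in $O_{B^+}$, so the probability of entering it and guessing wrongly is at most $\varepsilon'$. By Fano's inequality and concavity of $h_2$, it contributes at most $\varepsilon'\log d+h_2(\varepsilon')$. The claim follows from (1) and (11). ∎

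### A.3 Proof of Theorem 3.1

Write $\xi=(x,y)$. For a channel $\Phi$, let $Q\Phi$ denote its output law under $Q$.

**Lemma A.2.** *For $\gamma\in(0,1)$ there is $c=c(\gamma,\delta)>0$ with the following property. Let $\Phi(d\omega|\xi)=\varphi_\xi(\omega)r(d\omega)$ be a channel, where $r$ is a probability measure and $0\le\varphi\le B'$. Suppose that $1\le B'\le cN$ and $\eta\le c$. Then there is a test on $S\sim Q^n$ that, with probability at least $1-\delta$ in each case, accepts if $\mathrm{TV}(Q,P)\le\eta$ and rejects if $\mathrm{TV}(Q\Phi,P\Phi)>\gamma$.*

*Proof.* Let $\alpha\in(0,\gamma^2/8]$ be chosen below in terms of $\gamma$ and $\delta$. Put
$$n_0=\lfloor n/2\rfloor,\qquad M=\big\lceil\max\{B'/\alpha^3,\ n_0/\alpha\}\big\rceil .$$
The hypotheses give $n\ge c^{-1/2}$, $B'/n_0^2\le9c$ and $\eta B'/n_0\le3c$. For $c$ small enough in terms of $\alpha$, it follows that
$$\eta,\quad \frac1{n_0},\quad\frac{n_0}M,\quad\frac M{n_0^2},\quad\frac{\eta M}{n_0}\quad\text{are all at most }\alpha. \tag{12}$$

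**The codebook.** Put $\pi=P\Phi$ and $\bar\varphi=\mathbb E_P\varphi_\xi$. Let $f_\xi=\varphi_\xi/\bar\varphi$ where $\bar\varphi\ge\alpha$, and $f_\xi=0$ elsewhere. Let $F_Q=\mathbb E_Qf_\xi$. Then
$$f_\xi\le B'/\alpha,\qquad f_\xi\,\pi\le\Phi(\cdot|\xi),\qquad F_P\le1,\qquad\int F_P\,d\pi\ge1-\alpha .$$

Draw $\omega_1,\dots,\omega_M$ independently from $\pi$, and put $\sigma_\xi=M^{-1}\sum_bf_\xi(\omega_b)$. Independently for each example $\xi$, send it to bin $b$ with probability
$$\frac{f_\xi(\omega_b)}{M\max\{1,\sigma_\xi\}},$$
and discard it with the remaining probability. Given the codebook, let $p_b$ and $p_b^0$ be the bin probabilities under $Q$ and $P$. Then
$$Mp_b\le F_Q(\omega_b),\qquad p_b^0\le1/M. \tag{13}$$
The nominal discard probability is $\Delta_0=\mathbb E_P(1-\sigma_\xi)_+$. Over the codebook, $\sigma_\xi$ has mean $\int f_\xi\,d\pi\le1$ and variance at most $B'/(\alpha M)\le\alpha^2$. Hence $\mathbb E\Delta_0\le2\alpha$.

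**The statistic.** Use two disjoint groups of $n_0$ examples. Let $T$ be the fraction of the second group landing in a bin occupied by the first. Let $T'$ be the fraction of the second group that is not discarded. Accept if
$$\hat\theta:=\frac M{n_0}T-2T'+1\le\frac{\gamma^2}2 .$$

Fix the codebook, and let $\theta$ be the conditional mean of $\hat\theta$. With $a_b=1-(1-p_b)^{n_0}$, we have $\mathbb ET=\sum_bp_ba_b$. The occupancy indicators of distinct bins have nonpositive covariance, and $p(1-p)^{n_0}\le1/n_0$. Conditioning on the first group therefore gives
$$\operatorname{Var}T\le\frac{\mathbb ET}{n_0}+\sum_bp_b^2a_b(1-p_b)^{n_0}\le\frac{2\,\mathbb ET}{n_0}.$$
Also $(M/n_0)\mathbb ET\le1+\theta$ and $\operatorname{Var}(2T')\le1/n_0$. By (12),
$$\operatorname{Var}(\hat\theta\mid\text{codebook})\le\frac{4M}{n_0^2}(1+\theta)+\frac2{n_0}\le6\alpha(1+\theta_+). \tag{14}$$

**Acceptance.** Suppose that $\mathrm{TV}(Q,P)\le\eta$. By (13) and data processing,
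$$\sum_b(p_b-1/M)_+\le\eta,\qquad \sum_bp_b\ge1-\Delta_0-\eta .$$
We have $p_ba_b\le\min\{n_0p_b^2,p_b\}$, and this bound is nondecreasing and 2-Lipschitz in $p_b$. Thus $\mathbb ET\le n_0/M+2\eta$, and so $\theta\le2\Delta_0+4\alpha$. Averaging over the codebook and using (14),
$$\mathbb E\hat\theta_+\le8\alpha+\sqrt{6\alpha(1+8\alpha)} .$$
For small $\alpha$, Markov's inequality bounds the rejection probability by $\delta$.

**Rejection.** Put $x_b=Mp_b$ and $v_b=\min\{x_b,1\}$. Since $a_b\ge n_0p_b/(1+n_0p_b)$,
$$\frac M{n_0}\mathbb ET\ge\frac1M\sum_b\frac{x_b^2}{1+n_0p_b}.$$
Each summand satisfies
$$\frac{x_b^2}{1+n_0p_b}\ge2v_bx_b-v_b^2(1+n_0p_b)\ge2x_b-1+(1-x_b)_+^2-n_0p_b .$$
With (12) and (13), this gives
$$\theta\ge U-\alpha,\qquad U:=\frac1M\sum_b\big(1-F_Q(\omega_b)\big)_+^2 .$$

Suppose that $\mathrm{TV}(Q\Phi,\pi)>\gamma$. Since $Q\Phi\ge F_Q\pi$, we have $\int(1-F_Q)_+\,d\pi>\gamma$. Hence $\mathbb EU>\gamma^2$, while $\operatorname{Var}U\le1/M\le\alpha$. Outside an event of probability $64\alpha/\gamma^4$, Chebyshev's inequality gives $U\ge7\gamma^2/8$, and so $\theta\ge3\gamma^2/4$.

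Acceptance then requires $|\hat\theta-\theta|\ge\theta/3$. By (14), this has conditional probability at most $54\alpha(1+\theta)/\theta^2\le192\alpha/\gamma^4$. The total is at most $\delta$ for small $\alpha$. ∎

To prove the theorem, define $\Phi$ as follows. Given $(x,y)$, draw $z\sim K(\cdot|x)$. Outside $O_B$, output $(z,y)$. Inside $O_B$, output $*_1$ with probability $1-q(y|z)$, and $*_0$ otherwise. For every $(x,y)$, this channel has density at most $B+2$ with respect to the probability measure that gives mass $1/(B+2)$ to each special symbol and equals $\frac B{B+2}P_Z(dz)q(y|z)$ elsewhere.

For $u$ as in (3), let $\tilde u=u-\bar u$ on pairs, $\tilde u(*_1)=1$, and $\tilde u(*_0)=0$. Then $|\tilde u|\le1$, and (3) and (6) give
$$\mathrm{CE}_Q(g)\le\sup_u\int\tilde u\,d(Q\Phi)\le\Psi_B(g)+2\,\mathrm{TV}(Q\Phi,P\Phi).$$
Apply Lemma A.2 with $\gamma/2$ and $B'=B+2\le3B$, dividing its constant by 3. Release $g$ exactly when the test accepts. This certifier is $(\Psi_B(g)+\gamma)$-sound, and it releases $g$ with probability at least $1-\delta$ whenever $\mathrm{TV}(Q,P)\le\eta$. ∎

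### A.4 Proof of Theorem 3.2

We first show that a prediction within the budget almost never has loss below $V(s)$ per symbol. The argument follows the change-of-measure method of Tyagi and Watanabe (2020).

**Lemma A.3.** *Let $g_m$ be any models for $P^m$. Suppose that $\log B_m\le ms+o(m)$ and $0\le v<V(s)$. Then under $P^m$ the event*
$$E_m=O_{B_m}^c\cap\{-\log q(Y^m|Z)\le mv\}$$
*has probability tending to zero.*

*Proof.* Restrict the input alphabet to the support of $P_X$. Suppose that $\Pr(E_m)\ge e^{-\Delta}$ along a subsequence, for a constant $\Delta$. Let $\tilde P$ be the law of $(X^m,Y^m,Z)$ conditioned on $E_m$. Its divergence from the unconditioned law is at most $\Delta$. Put
$$a_m=\tfrac1m\,\tilde{\mathbb E}[-\log q(Y^m|Z)]\in[0,v].$$
The density of $\tilde P$ with respect to $P^m\otimes P_Z$ is at most $e^\Delta\lambda\mathbf 1_{E_m}\le e^\Delta B_mq$. Therefore
$$D_{KL}(\tilde P\,\|\,P^m\otimes\tilde P_Z)\le D_{KL}(\tilde P\,\|\,P^m\otimes P_Z)\le\Delta+\log B_m-ma_m. \tag{15}$$

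Let $i$ be uniform on $\{1,\dots,m\}$ and independent of everything else. Let $\Pi$ be the conditional law under $\tilde P$ of $(X_i,Y_i)$ given $(i,Z,X^{i-1},Y^{i-1})$. It is a random point of a fixed finite-dimensional simplex, with the following properties.

1. $\mathbb EH(\Pi_Y)\le a_m$. Indeed, conditioning reduces entropy, so the left side is at most $\frac1m\tilde H(Y^m|Z)\le a_m$.
2. $\mathbb ED_{KL}(\Pi_X\|P_X)\le s-a_m+o(1)$. Indeed, by the chain rule, $m\,\mathbb ED_{KL}(\Pi\|P)$ is the left side of (15).
3. $D_{KL}(\mathbb E\Pi_X\|P_X)\le\Delta/m$. This follows from convexity and $\sum_iD_{KL}(\tilde P_{X_i}\|P_X)\le D_{KL}(\tilde P_{X^m}\|P_X^m)\le\Delta$.
4. $\mathbb ED_{KL}(\Pi\,\|\,\Pi_X\otimes P_{Y|X})\le\Delta/m$.

For the fourth property, the left side is the average over $i$ of the conditional divergence of $\tilde P_{Y_i|Z,X^i,Y^{i-1}}$ from $P_{Y|X}(\cdot|X_i)$. Conditioning on all of $X^m$ can only increase each term. By the chain rule, the increased terms sum to the conditional divergence of $\tilde P_{Y^m|X^m,Z}$ from $P_{Y|X}^m$, which is at most $\Delta$.

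Pass to a subsequence on which $a_m\to a$ and the law of $\Pi$ converges weakly. The functions in properties 1 and 2 are continuous on the simplex, so these bounds pass to the limit. By Pinsker's inequality, properties 3 and 4 give $\mathbb E\Pi_X=P_X$ and $\Pi=\Pi_X\otimes P_{Y|X}$ almost surely in the limit.

Draw $\Pi$ from the limit law, then draw $(X,Y)\sim\Pi$, and set $Z^*=\Pi$. Then $(X,Y)\sim P$ and $Y\leftrightarrow X\leftrightarrow Z^*$. Moreover, $H(Y|Z^*)\le a\le v$ and $I(X;Z^*)\le s-a$. Thus $V(s)\le v$, a contradiction. ∎

**Lower bound.** If $H(Y|X)=0$, the choice $Z=Y$ gives $V(s)=0$ and the lower bound is trivial. Assume $H(Y|X)>0$.

Let $L_m$ be any feasible losses. Theorem 2.1 with $\gamma=1/m$ gives models $g_m$ satisfying (11). Since $n_m\le N$, we have $\log n_m=O(m)$, and hence $\log B^+=ms+o(m)$. Write $O=O_{B^+}$.

Given $X^m$, the label is independent of $Z$. Therefore
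$$\mathbb E\,q(Y^m|Z)\le\Big(\mathbb E\max_yP(y|X)\Big)^m\to0,$$
and so $\Pr(O)\le\tau_{B^+}(g_m)+o(1)\le\varepsilon+o(1)$.

Fix $0\le v_0<H(Y|X)$ and $v_0\le v<V(s)$. The ratio $q(Y^m|Z)/P^m(Y^m|X^m)$ has mean at most 1. By Markov's inequality and the law of large numbers, $-\log q(Y^m|Z)\ge mv_0$ with probability tending to one. Combining this with Lemma A.3,
$$\frac{L_m}{m(1-\eta_m)}\ge\frac{\ell_{P^m}(g_m)}m\ge v\Pr(O^c)+v_0\Pr(O)-o(1)\ge(1-\varepsilon)v+\varepsilon v_0-o(1).$$
Now let $v\uparrow V(s)$ and $v_0\uparrow H(Y|X)$.

**Upper bound.** Fix $H(Y)<s'<s''<s$ and $0<\gamma<\varepsilon/2$. Choose a single-symbol representation $W$ with
$$I(X;W)+H(Y|W)\le s',\qquad H(Y|W)\le V(s')+\gamma .$$
Average its encoder over inputs that have the same posterior. This preserves the law of $(W,Y)$ and does not increase $I(X;W)$. So we may assume that the encoder depends only on the posterior.

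The block encoder tosses an independent coin and includes the outcome in $Z$. With probability $\varepsilon_0=\varepsilon-2\gamma$, it outputs the $m$ posteriors. Otherwise it outputs $W^m$, encoding each symbol independently. The decoder is
$$q(y^m|z)=\Big(1-\frac1m\Big)P(y^m|z)+\frac1{m\,d^m}.$$

Take $B=e^{ms''}$. On the second branch, the law of large numbers gives
$$\frac1m\big(\log\lambda-\log q\big)\le s'+o(1)$$
in probability. That branch therefore overflows with probability $o(1)$. Its decoder is within total variation $1/m$ of the Bayes decoder, so it contributes $o(1)$ to (6). The first branch contributes at most its probability $\varepsilon_0$. Hence $\Psi_B\le\varepsilon_0+o(1)$.

For large $m$ we have $B\le cN$ and $\eta_m\le c$. By Theorem 3.1, this model can be certified at level $\varepsilon$. Since $0\le-\log q\le\log(md^m)$, every $Q$ within $\eta_m$ of $P^m$ satisfies
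$$\frac1m\ell_Q\le(1-\varepsilon_0)\big(V(s')+\gamma\big)+\varepsilon_0H(Y|X)+o(1),$$
uniformly in $Q$. Let $\gamma\downarrow0$ and $s'\uparrow s$, using the continuity of $V$. ∎

### A.5 Proof of Proposition 5.1

Here $P_Z=\mathcal N(0,I_\kappa)$, so
$$\log\lambda(X,Z_\beta)=\frac\kappa2\log\frac1\beta+\frac12\big(\|Z_\beta\|^2-\|\zeta\|^2\big).$$
Both squared norms are $\chi^2_\kappa$ variables. Also, $-\log q(Y|Z_\beta)$ is nonnegative with mean at most $\log d=o(\kappa)$. Thus
$$\frac1\kappa\big(\log\lambda-\log q\big)\to\frac12\log\frac1\beta\quad\text{in probability.}$$

If this limit is below $s$, choose $s'$ strictly between them and put $B=e^{\kappa s'}$. Then $\tau_B(g_\beta)\to0$ and $\mathrm{CE}_P(g_\beta)=0$. Theorem 3.1 gives $\limsup\varepsilon^*(g_\beta)\le\gamma$ for every $\gamma>0$.

If the limit is above $s$, take $\gamma=1/\kappa$ in (5). Then $\log B^+=\kappa s+o(\kappa)$, so $\Pr(O_{B^+})\to1$. Theorem 2.1 with $\mathcal G=\{g_\beta\}$ gives the second claim. ∎
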